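# THE EXACT PRICE OF VARIATION DIMINUTION IN QUANTILE DENSITY ESTIMATION AT A MODE

Claude

*Autonomous unpublished manuscript*

A fitted quantile function is called variation diminishing if it crosses no straight line more often than the empirical quantile function does. Bernstein polynomial estimators are of this kind. We determine how well the derivative of such a curve can approximate the quantile density, uniformly on an inner interval containing the mode, when the density is twice differentiable and strictly unimodal with nonzero curvature at the mode. The least possible error, over all curves and even with the distribution known, has exact order $n^{-2/5}(\log n)^{-1/10}$. Its limit law is that of the largest slope of a Brownian chord joining Poisson points on opposite sides of the origin. If the quantile density has three continuous derivatives, an estimator attains this law.

*AMS subject classifications.* Primary 62G07, 62G20; secondary 60G55, 62G30.

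*Key words and phrases.* Quantile density function, variation diminution, saturation, points of increase.

**1. Introduction.** Let $X_1,\dots,X_n$ be a sample from a cdf $F$ with density $f$, quantile function $Q=F^{-1}$ and quantile density function (qdf) $q=Q'$. Write $\tilde F_n$ for the empirical cdf and $\tilde Q_n=\tilde F_n^{-1}$ for the left-continuous empirical quantile function (EQF). Fix $J=[\varepsilon,1-\varepsilon]$, with $\varepsilon>0$, and $U=[a,b]\subset(\varepsilon,1-\varepsilon)$.

Cheng (1995b) estimates $q$ by differentiating $\int\tilde Q_n(t)K_n(u,t)\,d\mu_n(t)$, where the kernel is nonnegative and reproduces linear functions. His bound for the uniform error on $U$ is $(\log n/n)^{2/5}$ for second-order convolution kernels, and slightly larger for the Bernstein polynomial on $J$. In favor of the latter he points to its oscillation behavior in finite samples [see also Cheng (1995a)]. The classical expression of such behavior is the variation diminishing property of Schoenberg (1959). If $S_I$ counts strict sign changes on an interval $I$, the fitted curve $g$ satisfies

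$$S_J(g-\ell)\le S_J(\tilde Q_n-\ell)\qquad\text{for every affine function }\ell.\tag{1.1}$$

How much accuracy does (1.1) itself cost? Without it, higher-order kernels and local polynomials [Jacobsen and Neumeyer (2026)] improve on the exponent $2/5$ for smooth $q$. Positive linear operators are known to saturate [DeVore (1972); for variation diminishing splines see Nagler, Cerejeiras and Forster (2014)], but these results concern operators. Condition (1.1) concerns one curve and one sample, and the curve may depend on the sample in any way. Since the EQF is rough and crosses many lines many times, one might expect a nonlinear method to satisfy (1.1) at no cost.

We show that this is so when $q$ is strictly monotone, and false when $f$ has a single nondegenerate mode with quantile level inside $U$. In the second case Theorem 2.1 gives the rate, the constant and the limit distribution of the least error compatible with (1.1).

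We know of no earlier treatment of this question. The taut string of Davies and Kovac (2001) controls oscillation nonlinearly, by minimizing the number of extremes within a tube. The scale $n^{-1/5}$ near a mode is familiar from tests of unimodality [Mammen, Marron and Fisher (1992)]. Our logarithmic factor comes from points of increase. Brownian motion has none [Dvoretzky, Erdős and Kakutani (1961)], and a symmetric random walk of $n$ steps has one with probability of order $1/\log n$ [Peres (1996)]. Lemma 3.1 is a small-drift result of this kind with an exact constant. It follows the clumping picture of Aldous (1989), and its proof uses Bertoin's (1991) idea of covering levels by excursions.

The results are stated in Section 2 and proved in Section 3.

**2. The main theorem.** Two conditions are used.

Q₁ (SMOOTHNESS). The function $q$ is positive and has two derivatives on $(0,1)$.

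Q₂ (SINGLE MODE). For some $u_0\in(a,b)$, $q$ is strictly decreasing on $[\varepsilon,u_0]$ and strictly increasing on $[u_0,1-\varepsilon]$, and $q''(u_0)>0$.

Let $\mathcal V_n$ be the random set of continuous functions on $J$ satisfying (1.1). It contains the chord joining the two ends of the EQF on $J$. Let $\mathcal V_n^U\supset\mathcal V_n$ be defined by the weaker inequalities $S_U(g-\ell)\le S_J(\tilde Q_n-\ell)$. By $\|g'-q\|_U$ we mean the Lipschitz constant of $g-Q$ on $U$, which is $\sup_U|g'-q|$ for differentiable $g$. Put

$$D_n=\inf_{g\in\mathcal V_n}\|g'-q\|_U,\qquad D_n^U=\inf_{g\in\mathcal V_n^U}\|g'-q\|_U .$$

Let $W$ be a two-sided standard Brownian motion, and $\Pi$ an independent Poisson process on the line with intensity $t^4\,dt$. Define

$$M=\sup\left\{\frac{W(t)-W(t')}{t-t'}:\ t,t'\in\Pi,\ t'<0<t\right\}.$$

THEOREM 2.1. *Under* Q₁ *and* Q₂, *both $D_n/r_n$ and $D_n^U/r_n$ converge in distribution to $M$, where*

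$$r_n=\left(\frac{45\,q(u_0)^8\,q''(u_0)^2}{2\,n^4\log n}\right)^{1/10}.$$

*The law of $M$ is continuous and concentrated on $(0,\infty)$.*

The mechanism is as follows. Near $u_0$ the graph of $Q$ is approximately a cubic. Its tangent at $u_0+x$ meets it again near $u_0-2x$, at an angle of order $x^2$. Occasionally the EQF passes through such a line only once, and then (1.1) forces $g$ to one side of the EQF at the point of tangency. The number of such places within distance $w$ of $u_0$ is of order $nw^5/\log n$. They become the points of $\Pi$.

COROLLARY 2.1. *Assume* Q₁ *and* Q₂.

(a) *Every estimator $\hat Q_n$ with $P(\hat Q_n\in\mathcal V_n^U)\to1$ satisfies*

$$\limsup_{n\to\infty}P\big(\|\hat Q_n'-q\|_U\le xr_n\big)\le P(M\le x),\qquad x>0.$$

(b) *There is an estimator $\hat Q_n\in\mathcal V_n$, not depending on $F$, such that $\|\hat Q_n'-q\|_U/r_n\to M$ in distribution whenever, in addition, $q$ has three continuous derivatives.*

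Part (a) holds at each fixed $F$, so it also applies to parametric estimators. The next statement shows that the mode is responsible for the loss.

PROPOSITION 2.1. *If* Q₁ *holds and $q$ is strictly monotone on $J$, then $P(D_n=0)\to1$.*

EXAMPLE 2.1 (Normal samples). Let $F$ be standard normal and $a<\frac12<b$. Then $q(\frac12)=(2\pi)^{1/2}$ and $q''(\frac12)=(2\pi)^{3/2}$, so $r_n^{10}=45(2\pi)^7/(2n^4\log n)$. The normal quantile function with estimated mean and variance has qdf error $O_p(n^{-1/2})$. It therefore violates (1.1) with probability tending to 1. The Bernstein polynomial of $\tilde Q_n$ on $J$ satisfies (1.1) for every degree, by Descartes' rule of signs, and Cheng (1995b) bounds its error with any exponent below $2/5$. By Corollary 2.1, no method that keeps (1.1) has an exponent above $2/5$, even if normality is known.

Densities with several modes are not treated here. The estimator in Corollary 2.1(b) is defined by a minimization, and we make no claim about computing it.

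**3. Lemmas and proofs.** We write "w.h.p." for "with probability tending to 1." Let $N$ be a point configuration and $B$ a closed interval. A point $y\in B$ is *clear for $(N,c)$ in $B$* if $N(I)\le c|I|$ for every closed interval $I\subset B$ having $y$ as an endpoint. Deleting points of $N$ or increasing $c$ preserves this property.

LEMMA 3.1. *Fix $0<\alpha<\beta<1$. Let $N$ be a Poisson process of rate 1 and let $0<\delta\le1$. Let $p$ be the probability that no point of $[\alpha L,\beta L]$ is clear for $(N,1+\delta)$ in $[0,L]$.*

(a) *If $\delta\to0$ and $L\delta^2/\log(1/\delta)\to\lambda\in(0,\infty)$, then $p\to e^{-2\lambda(\beta-\alpha)}$.*

(b) *For all $L$ and $\delta$, $p\le C_{\alpha,\beta}\log(2/\delta)/(L\delta^2)$.*

PROOF. Put $c=1+\delta$ and $Y(t)=ct-N[0,t]$. For $z\ge0$ let $T_z$ be the first time at which $Y=z$. Call $z$ *free* if $Y\ge z$ on $[T_z,\infty)$. If $z$ is free, then $T_z$ is clear. Conversely, if $y$ is clear in $[0,L]$ and $Y\ge Y(y)$ on $[L,\infty)$, then $Y(y)$ is free.

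By Kolmogorov's inequality on dyadic blocks, the event

$$|Y(t)-\delta t|\le\gamma\delta\max(t,L)\quad\text{for all }t\ge0$$

fails with probability at most $C/(\gamma^2\delta^2L)$. On this event, for small $\gamma$, a free level in $\delta L[\alpha+\gamma,\beta-\gamma]$ gives a clear point in $[\alpha L,\beta L]$. Such a point in turn gives a free level in $\delta L[\alpha-\gamma,\beta+\gamma]$. It therefore suffices to study free levels.

The levels $z_i$ at which $Y$ leaves its running supremum form a Poisson process of rate $1/c$. The depths $d_i$ of the resulting excursions are i.i.d. and independent of the $z_i$. A level is free exactly when it lies in none of the intervals $(z_i-d_i,z_i)$. Extend the marked Poisson process $(z_i,d_i)$ to the whole line. The uncovered set $V$ is then stationary, and $V\cap[0,\infty)$ is the set of free levels. Put $\zeta=\inf\{x\ge0:-x\in V\}$. A given closed interval of length $x$ misses $V$ with probability $P(\zeta>x)$.

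Let $\varphi(x)=P(x+Y(t)\ge0\text{ for all }t)$, so that $P(0\in V)=\varphi(0)$. No interval with $z_i\in(0,x)$ covers 0 exactly when $Y$ reaches $x$ before becoming negative. This has probability $\varphi(0)/\varphi(x)$.

When the $z_i$ are scanned from right to left, $\zeta$ is a stopping time, and almost surely no interval seen by then extends below $-\zeta$. The strong Markov property gives, for $\mu>0$,

$$\frac{\varphi(0)}{\mu}=E\int_0^\infty e^{-\mu x}1\{-x\in V\}\,dx=Ee^{-\mu\zeta}\int_0^\infty e^{-\mu x}\frac{\varphi(0)}{\varphi(x)}\,dx .$$

Hence

$$Ee^{-\mu\zeta}=\frac1{1+\mu m(\mu)},\qquad m(\mu)=\int_0^\infty e^{-\mu x}\Big(\frac1{\varphi(x)}-1\Big)dx,\qquad E\zeta=m(0).$$

Let $R>0$ solve $e^R-1=cR$. Then $R/\delta$ is bounded away from 0 and $\infty$, and tends to 2 as $\delta\to0$. The process $e^{-RY}$ is a martingale and the jumps of $Y$ have size 1, so optional stopping yields

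$$e^{-R(x+1)}\le1-\varphi(x)\le e^{-Rx}.$$

Also $\varphi(0)\ge e^{-1}\varphi(1)$. Consequently

$$e^{-\mu/R}\int_0^{1/R}\frac{dx}{e^{R(x+1)}-1}\le m(\mu)\le\frac{e}{1-e^{-R}}+\int_1^\infty\frac{dx}{e^{Rx}-1}.$$

Thus $E\zeta\le C\delta^{-1}\log(2/\delta)$, and Markov's inequality proves (b). If $\delta\to0$ and $\mu=o(\delta)$, both bounds are asymptotic to $\log(1/\delta)/(2\delta)$. So $2\delta\zeta/\log(1/\delta)$ is asymptotically standard exponential. Letting $\gamma\to0$ proves (a). □

We assume Q₁ and Q₂ until Theorem 2.1 is proved. By affine equivariance we may take $Q(u_0)=0$ and $q(u_0)=1$. Put $\kappa=q''(u_0)/2$ and define $w=w_n$ by

$$90\kappa^2nw^5=\log n.\tag{3.1}$$

Then $r:=r_n=(nw)^{-1/2}=o(w^2)$. We have $f(y)=1-\kappa y^2+o(y^2)$ near 0. The function $H(x)=Q(u_0+x)-x$ satisfies $H'(x)\sim\kappa x^2$ at 0, and $c_1x^2\le H'(x)\le c_2x^2$ on $J-u_0$ for some $c_1,c_2>0$. Therefore

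$$\frac{H(x)-H(x')}{x-x'}\ge\frac{c_1}3(x^2+xx'+x'^2)\ge\frac{c_1x^2}4.\tag{3.2}$$

Let $Z_n=\tilde Q_n-Q$ and, for $u_0+wt\in J$,

$$W_n(t)=\frac{Z_n(u_0+wt)-Z_n(u_0)}{wr}.$$

LEMMA 3.2. *The processes $W_n$ converge weakly to $W$, uniformly on compact sets. Moreover,*

$$\sup_J|Z_n|=O_p(n^{-1/2}),\qquad\sup_t\frac{|W_n(t)|}{(1+|t|)^{2/3}}=O_p(1).$$

PROOF. On a suitable probability space the uniform quantile process is within $O_p(n^{-1/2}\log n)$ of a Brownian bridge $B_n$, uniformly [Csörgő and Révész (1978)]. By Taylor's formula,

$$\sup_J|n^{1/2}Z_n-qB_n|=O_p(n^{-1/2}\log n).\tag{3.3}$$

The process $q(u_0+x)B_n(u_0+x)-B_n(u_0)$ is a two-sided Brownian motion plus a term which is $O_p(1)|x|$, uniformly in $x$. By scaling, $W_n(t)$ is a two-sided Brownian motion plus $O_p(1)w^{1/2}|t|+o_p(1)$. Finally, $w^{1/2}|t|\le w^{1/6}|t|^{2/3}$ because $|t|\le1/w$. □

We magnify the graph of a function $g$ on $J$ by setting

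$$g^*(\tau)=\frac{g(u_0+w\tau)-\tilde Q_n(u_0)-w\tau}{\kappa w^3/3}.$$

This preserves signs of differences, and it takes a line of slope $1+\kappa w^2x$ to a line of slope $3x$. By Lemma 3.2 and $r=o(w^2)$,

$$\begin{aligned}\tilde Q_n^*(\tau)&=\tau^3+o_p(1)&&\text{uniformly on compact sets},\\ \tilde Q_n^*(\tau)/\tau&\ge c_1\tau^2/\kappa-o_p(1)&&\text{uniformly for }|\tau|\ge1.\end{aligned}\tag{3.4}$$

Call $\ell$ a *cut line*, with cut point $v$, if on $J$ we have $\tilde Q_n\le\ell$ to the left of $v$ and $\tilde Q_n\ge\ell$ to the right. A cut line has $S_J(\tilde Q_n-\ell)\le1$. For any other line, $\tilde Q_n-\ell$ takes a positive value before a negative one.

Call $y$ *$s$-clear in $B$* if it is clear in $B$ for the sample with $c=n/s$. Put $P_y=(v,y)$, where $v=\tilde F_n(y)$. The equivalence of $\tilde Q_n(u)\le x$ and $u\le\tilde F_n(x)$ gives three facts.

(i) The point $y$ is $s$-clear in $B$ if and only if every chord from $P_y$ to a point $(u,\tilde Q_n(u))$, with $u\ne v$ and $\tilde Q_n(u)\in B$, has slope at least $s$.

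(ii) A cut line of slope $s>0$ whose cut point $v$ is interior to $J$ passes through $P_y$ with $y=\ell(v)$. Hence $y$ is $s$-clear in any closed interval containing it within $(\tilde Q_n(\varepsilon),\tilde Q_n(1-\varepsilon))$.

(iii) If $0<v<1$, then $Z_n(v)\le y-Q(v)\le Z_n(v+)$. In particular, $P_{w\tau}$ is magnified to $(\tau,\tau^3)+o_p(1)$, uniformly for bounded $\tau$.

Taking Poisson numbers of terms from an i.i.d. sequence gives one more fact.

(iv) W.h.p. the sample contains a Poisson process of intensity $(1-n^{-9/20})nf$ and is contained in one of intensity $(1+n^{-9/20})nf$. Note that $n^{-9/20}=o(w^2)$.

Now fix $0<\theta<2$ and $0<\eta<K$, and put $E=\{t:\eta\le|t|\le K\}$. For $t\ne0$ let $s_t=1+\theta\kappa w^2t^2$, and let $B_t$ be the closed interval with center $-2wt$ and radius $w|t|/2$. Define

$$\Pi_n=\{t\ne0:\ -2wt\text{ is }s_t\text{-clear in }B_t\},$$

$$M_n=0\vee\sup\left\{\frac{W_n(t)-W_n(t')}{t-t'}:\ t,t'\in\Pi_n\cap E,\ t'<0<t\right\}.$$

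Let $\nu(dt)=\frac19(4-\theta)^2t^4\,dt$. Define $M(\theta,E)$ in the same way as $M_n$, from $W$ and an independent Poisson process of intensity $\nu$.

LEMMA 3.3. *For every finite union $A\subset E$ of closed intervals of positive length, $P(\Pi_n\cap A=\emptyset)\to e^{-\nu(A)}$. Also $M_n\to M(\theta,E)$ in distribution.*

PROOF. First let $A$ be one interval, lying in the interior of a closed interval $A'$ of length at most $h$, where $h\le\eta/4$ is small. Put $B=-2wA'$. Then $B\subset B_t$ for $t\in A$.

An interval $I\subset B_t$ which has endpoint $-2wt$ and is not contained in $B$ has length at least a constant times $w$. On $B_t$ we have $f\le1-(\frac94-o(1))\kappa w^2t^2$, so $|I|/s_t-\int_If$ is at least a constant times $w^3$. The empirical measure of $I$ differs from $\int_If$ by $O_p((w/n)^{1/2})=o_p(w^3)$, uniformly in $I$. Thus w.h.p. $B_t$ may be replaced by $B$ in the definition of $\Pi_n\cap A$.

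The number of observations in $B$ is $(1+o_p(w^2))\,n\int_Bf$. Condition on it. The observations in $B$ are then i.i.d. with density proportional to $f$. Since $nw^5\to\infty$, they can w.h.p. be enclosed between Poisson processes of intensities $(1\pm hw^2)nf$.

Fix $t_0\in A$. These two processes can be enclosed between homogeneous ones of rates $n[1-\kappa w^2(4t_0^2\pm Ch)]$, where $C$ does not depend on $h$ or $A$. The thresholds $n/s_t$, $t\in A$, lie between the two values $n[1-\kappa w^2(\theta t_0^2\pm Ch)]$. After rescaling, apply Lemma 3.1(a) with

$$\delta\sim\kappa w^2[(4-\theta)t_0^2\pm2Ch],\qquad(\beta-\alpha)L\sim2nw|A|,\qquad\log(1/\delta)\sim\tfrac25\log n .$$

By (3.1) and monotonicity, the conditional probability of finding no clear point lies, up to $o_p(1)$, between the two numbers

$$\exp\{-(1\pm C'h)\nu(A)\}.\tag{3.5}$$

Next let $A$ be general. Let $\Gamma$ be a finite set containing 0, and let $\mathcal G_n$ be generated by $\tilde F_n(w\tau)$, $\tau\in\Gamma$. Cut $A$ into intervals shorter than $h/2$, cutting also at the points of $-\Gamma/2$. Remove neighborhoods of their endpoints, of total $\nu$-measure at most $h$. By (3.5), $\Pi_n$ meets the removed part with probability at most $2h+o(1)$.

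The remaining intervals have disjoint enlargements $A'$ that avoid $-\Gamma/2$. Condition on $\mathcal G_n$ and on the counts in the corresponding intervals $B$. The configurations in these intervals are then independent, so the bounds (3.5) multiply. Letting $h\to0$ gives

$$P(\Pi_n\cap A=\emptyset\mid\mathcal G_n)\to e^{-\nu(A)}\quad\text{in probability}.$$

By (iii) and Lemma 3.2, each $W_n(\tau)$, $\tau\in\Gamma$, differs by $o_p(1)$ from a $\mathcal G_n$-measurable variable. Divide $E$ into finitely many closed cells. By inclusion–exclusion, the indicators that $\Pi_n$ meets these cells converge, jointly with $W_n$, to those of a Poisson process independent of $W$. Replacing points by the midpoints of their cells changes $M_n$ and $M(\theta,E)$ by an amount which is small in probability for a fine division, because $t-t'\ge2\eta$ and $W_n$ is asymptotically equicontinuous. This proves the second assertion. □

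A bound on $g'-q$ leaves an additive constant in $g$ undetermined. The next lemma controls it. Put $\mathcal V_n(\Lambda)=\{g\in\mathcal V_n^U:\|g'-q\|_U\le\Lambda r\}$.

LEMMA 3.4. *For each $\Lambda$, $\sup\{|g^*(0)|:g\in\mathcal V_n(\Lambda)\}=O_p(1)$, an empty supremum being 0.*

PROOF. Call $\ell(u_0)-\tilde Q_n(u_0)$ the *height* of $\ell$. Fix $0<\sigma<\min\{1,c_1/16,c_1(b-u_0)^2/4\}$ and $k\ge1$. We claim that, with probability at least $1-Ck^{-5}-o(1)$, every number of modulus at least $c_2(2kw)^3/3$ is the height of a cut line with slope in $[1+\sigma k^2w^2/4,\,1+\sigma]$. Here $C$ does not depend on $k$.

The claim implies the lemma. Suppose that $g\in\mathcal V_n(\Lambda)$ and that such a line passes through $(u_0,g(u_0))$. Since $r=o(w^2)$, the function $g-\ell$ is strictly decreasing near $u_0$ for large $n$. Also

$$(g-\ell)(b)\ge(b-u_0)\{c_1(b-u_0)^2/3-\Lambda r-\sigma\}>0.$$

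So $S_U(g-\ell)\ge2$, which is impossible for a cut line.

We prove the claim for negative heights. For positive heights one argues in the same way to the right of $u_0$. Fix a small $\rho\in(0,\frac12)$, put $p_j=(u_0-\varepsilon)(1-\rho)^j$, and let $m$ be the last index with $p_m\ge kw$. Set

$$a_j=1+\sigma p_j^2,\qquad G_j=[Q(u_0-p_{j-1}),\,Q(u_0-p_j)].$$

For $1\le j\le m$ we have $|G_j|\ge\rho p_j$, and $f\le(1+c_1p_j^2)^{-1}$ on $G_j$. For large $n$ the larger intensity in (iv) is thus at most $n/a_j^2$ on $G_j$. Apply Lemma 3.1(b) with $\delta=\sigma p_j^2$. Outside an event of probability at most

$$o(1)+C\sum_{j=1}^m\frac{\log n}{np_j^5}\le o(1)+C'k^{-5},$$

the middle third of every $G_j$ contains a point $y_j$ which is $a_j$-clear in $G_j$.

Put $v_j=\tilde F_n(y_j)$. The following estimates hold w.h.p., uniformly in $j$. Since $\sup_J|Z_n|=o_p(w)$, we have $p_j\le u_0-v_j\le p_{j-1}$. For the same reason, $|u-v_j|$ is at least a constant times $p_j$ whenever $u\in J$ and $\tilde Q_n(u)\notin G_j$. Lemma 3.2 gives

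$$|Z_n(u)-Z_n(u_0)|\le O_p(r)(w+|u-u_0|).$$

By (3.2) and (iii), the chord from $P_{y_j}$ to such a point $(u,\tilde Q_n(u))$ has slope at least $1+c_1p_j^2/4-O_p(r)\ge a_j$. Together with (i), this shows that every line through $P_{y_j}$ with slope $s\in[1,a_j]$ is a cut line. Its height is

$$H(v_j-u_0)+(s-1)(u_0-v_j)+O_p(rp_j),$$

which is within $(8c_2+3)\rho p_j^3$ of $H(-p_j)+(s-1)p_j$.

Let $s-1$ run through $[\sigma p_j^2/4,\sigma p_j^2]$. If $\rho$ is small in terms of $\sigma$ and $c_2$, the heights cover

$$I_j=H(-p_j)+\sigma p_j^3\,[\tfrac13,\tfrac23].$$

Finally, put $I_0=(-\infty,H(-p_0)+\frac23\sigma p_0^3]$. By (3.2), a line of slope $a_0$ with height in $I_0$ lies below $Q-\sigma p_0^3/3+Z_n(u_0)$ on $J$. W.h.p. all these lines lie below the EQF and so are cut lines. For small $\rho$ consecutive $I_j$ overlap, and their union contains $(-\infty,H(-p_m)]$. Since $p_m\le2kw$, the claim follows. □

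LEMMA 3.5. *If $1<\theta<2$, then $P(D_n^U/r<M_n-\gamma)\to0$ for every $\gamma>0$.*

PROOF. The remainders below are uniform in $t\in\Pi_n\cap[\eta,K]$ and $g\in\mathcal V_n(\Lambda)$. For such $t$, let $s$ be the infimum of the slopes of chords from $P_{-2wt}$ to the points $(u,\tilde Q_n(u))$ with $u\in J$ and $\tilde Q_n(u)\notin B_t$. Choose one of these points, $u=u_t$, whose chord has slope at most $s+1/n$.

The chord of the cubic from $-2t$ to $\tau$ has slope $3t^2+(\tau-t)^2$. So (3.4) and (iii) give

$$s=1+\kappa w^2(t^2+o_p(1)),\qquad u_t=u_0+w(t+o_p(1)).$$

Since $\theta>1$, w.h.p. $s<s_t$. By (i), the line $\ell_t$ through $P_{-2wt}$ with slope $s$ is a cut line. It satisfies $\ell_t(u_t)\ge\tilde Q_n(u_t)-1/n$.

For $g\in\mathcal V_n(\Lambda)$ and bounded $\tau$,

$$g^*(\tau)-\ell_t^*(\tau)=(\tau+2t)(\tau-t)^2+g^*(0)+o_p(1).$$

If $g^*(0)\ge-3t^3$, this is w.h.p. positive at $\tau=-t$ and at $\tau=2t$. As $S_U(g-\ell_t)\le1$, it cannot be negative in between. Hence, w.h.p.,

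$$g^*(0)\ge-3t^3\quad\Longrightarrow\quad g(u_t)\ge\tilde Q_n(u_t)-1/n.\tag{3.6}$$

After magnification, the conclusion of (3.6) implies $g^*(0)\ge-o_p(1)$.

Apply this first with a large $K'$ in place of $K$. By Lemmas 3.3 and 3.4, with limiting probability as near 1 as we wish, there is a point $t\in\Pi_n\cap[K'/2,K']$ for which the premise of (3.6) holds for all $g\in\mathcal V_n(\Lambda)$. Thus $g^*(0)\ge-o_p(1)$, and w.h.p. the premise holds for all $t\ge\eta$. So the conclusion of (3.6) holds for all $t\in\Pi_n\cap[\eta,K]$.

In the same way, $g(u_{t'})\le\tilde Q_n(u_{t'})+1/n$ at points $u_{t'}=u_0+w(t'+o_p(1))$, for all $t'\in\Pi_n\cap[-K,-\eta]$. Therefore

$$\|g'-q\|_U\ge\frac{Z_n(u_t)-Z_n(u_{t'})-2/n}{u_t-u_{t'}}=r\left\{\frac{W_n(t)-W_n(t')}{t-t'}+o_p(1)\right\}.$$

Thus $D_n^U/r\ge\min\{\Lambda,M_n-o_p(1)\}$. Since $M_n$ is tight and $\Lambda$ is arbitrary, the lemma follows. □

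LEMMA 3.6. *If $0<\theta<1$ and $\gamma>0$, then $\limsup_nP(D_n/r>M_n+\gamma)$ tends to 0 as $\eta\to0$ and $K\to\infty$.*

PROOF. We work on the intersection of two events:

$\Omega_1$: $|W_n(t)|\le\frac\gamma8\max(|t|,K)$ for all $t$;

$\Omega_2$: no point of $[-5\eta w,5\eta w]$ is 1-clear in $[-6\eta w,6\eta w]$.

By Lemma 3.2, $\liminf_nP(\Omega_1)\to1$ as $K\to\infty$. By (iv) and Lemma 3.1(a), with rate $n/(1+\delta)$ and $\delta=38\kappa\eta^2w^2$, we have $\liminf_nP(\Omega_2)\ge\exp(-C\eta^5)$.

*Construction.* By the definition of $M_n$, some number $\alpha$ satisfies

$$W_n(t)-M_nt\le\alpha\le W_n(t')-M_nt'$$

for all positive $t$ and negative $t'$ in $\Pi_n\cap E$. On $\Omega_1$ the left sides are at most $\gamma K/8$ and the right sides at least $-\gamma K/8$, so we may take $|\alpha|\le\gamma K/8$. Put $\psi(t)=\alpha+(M_n+\gamma)t$. Then

$$\operatorname{sgn}(t)\{\psi(t)-W_n(t)\}\ge\begin{cases}\gamma\eta,&t\in\Pi_n\cap E,\\0,&|t|\ge K/4.\end{cases}\tag{3.7}$$

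Define

$$g_0(u)=Q(u)+Z_n(u_0)+wr\,\psi\big((u-u_0)/w\big).$$

Thus $g_0'=q+r(M_n+\gamma)$, and $g_0-\tilde Q_n=wr\{\psi(t)-W_n(t)\}$ at $u=u_0+wt$.

The function $g_0$ is strictly concave to the left of $u_0$ and strictly convex to the right. By (3.7), $g_0(\varepsilon)\le\tilde Q_n(\varepsilon)$ and $g_0(1-\varepsilon)\ge\tilde Q_n(1-\varepsilon)$, and both differences are $o_p(1)$. Replace an initial arc of $g_0$ by the tangent drawn from $(\varepsilon,\tilde Q_n(\varepsilon))$ to the concave part. Do the same at the other end with the convex part. The points of tangency tend in probability to the ends of $J$.

W.h.p. the resulting $C^1$ function $g$ equals $g_0$ on $U$ and equals $\tilde Q_n$ at both ends of $J$. Its derivative is nonincreasing to the left of $u_0$ and nondecreasing to the right. It remains to prove (1.1). All remainders below are uniform in the line.

Let $\ell$ have slope $s$, and put $\chi=g-\ell$. If $s\le g'(u_0)$, then $\chi$ is nondecreasing and its end values give (1.1). Otherwise let $u_\pm=u_0+wt_\pm$ be the ends of the interval $\{g'<s\}$. Each is an end of $J$ or a point where $g=g_0$ and $g_0'=s$. Then $S_J(\chi)$ is the number of sign changes of the sequence

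$$\chi(\varepsilon)\le\chi(u_-)\ge\chi(u_+)\le\chi(1-\varepsilon).\tag{3.8}$$

*Case 1: both $|t_\pm|\ge K/4$.* By (3.7), replacing $g$ by $\tilde Q_n$ can only raise the second term of (3.8) and lower the third. This does not reduce the number of sign changes. Indeed, in an alternating subsequence a negative second term can be exchanged for the first, and a positive third term for the fourth. So (1.1) holds.

*Case 2: one of $|t_\pm|$ is less than $K/4$.* Put $t=t_+$. For large $n$ we have $q(u_-)=q(u_+)$, and so

$$t_-=-t+o(1),\qquad t\le K/2,\qquad s=1+\kappa w^2(t^2+o_p(1)).$$

If $\chi(u_-)\le0$ or $\chi(u_+)\ge0$, the end values again determine $S_J(\chi)$. Suppose therefore that $\chi(u_-)>0>\chi(u_+)$. Since $g^*(\tau)=\tau^3+o_p(1)$ on compact sets, $\beta=\ell^*(0)$ satisfies $|\beta|\le2t^3+o_p(1)$.

By (3.4), $\tilde Q_n^*-\ell^*$ has the sign of $\tau$ outside a fixed bounded interval. If $\ell$ is not a cut line, it follows that $S_J(\tilde Q_n-\ell)\ge3$, and (1.1) holds. We finish by showing that $\ell$ cannot be a cut line.

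Suppose it is, with cut point $v=u_0+w\tau_0$. Then $\tau_0$ is bounded. We use the following observation. If $t\ge0$, $|\beta|\le2t^3$, and $\tau^3-3t^2\tau-\beta$ is nonpositive to the left of $\tau_0$ and nonnegative to the right, then $|\tau_0|=2t$. Indeed, $|\beta|<2t^3$ would make the cubic positive at $-t$ and negative at $t$. Hence it equals $(\tau\pm2t)(\tau\mp t)^2$.

By (3.4) and compactness, $|\tau_0|=2t+o_p(1)$. By (ii) and (iii), the point $y=\ell(v)=w(\tau_0+o_p(1))$ is $s$-clear in any surrounding interval of length $O(w)$.

If $t\le2\eta$, this contradicts $\Omega_2$, because $s>1$. If $t>2\eta$, put $\bar t=-y/(2w)$. Then $|\bar t|=t+o_p(1)$, so $\bar t\in E$. Since $\theta<1$, we have $s\ge s_{\bar t}$, and hence $\bar t\in\Pi_n$.

Suppose $\bar t>0$. Then (3.7) and asymptotic equicontinuity give $\psi(t)>W_n(t)$, that is, $g(u_+)>\tilde Q_n(u_+)$. But $u_+>v$, so $\tilde Q_n(u_+)\ge\ell(u_+)>g(u_+)$, a contradiction. If $\bar t<0$, the same contradiction arises at $u_-$.

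Thus $g\in\mathcal V_n$ on $\Omega_1\cap\Omega_2$, apart from an event of probability $o(1)$, and $\|g'-q\|_U=r(M_n+\gamma)$. □

PROOF OF THEOREM 2.1. The set $\Pi$ is locally finite and misses 0, and $W(t)/t\to0$ as $|t|\to\infty$. So $M<\infty$. Given $\Pi$, the zero–one law shows that $W$ is positive at infinitely many positive points of $\Pi$ and negative at infinitely many negative ones. Hence $M>0$ and the supremum is attained. Conditionally on $\Pi$, $M$ equals one of countably many nondegenerate normal variables, so it has no atoms.

As $\eta\to0$ and $K\to\infty$, $M(\theta,E)$ increases to a limit. By Brownian scaling, this limit has the law of $((4-\theta)/3)^{1/5}M$. Now use $D_n^U\le D_n$ and Lemma 3.3. Lemma 3.5 with $\theta\downarrow1$ gives

$$\limsup_nP(D_n^U/r\le x)\le P(M\le x).$$

Lemma 3.6 with $\theta\uparrow1$ and $\gamma\downarrow0$ gives $\liminf_nP(D_n/r\le x)\ge P(M\le x)$. □

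PROOF OF COROLLARY 2.1. Part (a) follows from the definition of $D_n^U$. For (b), take a $C^1$ kernel $k$ supported in $[-1,1]$, with integral 1 and vanishing first and second moments. With $h=n^{-1/7}$, put

$$\check q_n(u)=h^{-2}\int_0^1\tilde Q_n(t)\,k'\big((u-t)/h\big)\,dt .$$

The deterministic error on $U$ is $O(h^3)$. By (3.3) and Lévy's modulus of continuity, the random error is $O_p((\log n/(nh))^{1/2})$. So $\|\check q_n-q\|_U=o_p(r_n)$. Choose $\hat Q_n\in\mathcal V_n$ minimizing $\|g'-\check q_n\|_U$ to within $1/n$. Then

$$D_n\le\|\hat Q_n'-q\|_U\le D_n+2\|\check q_n-q\|_U+1/n,$$

and Theorem 2.1 applies. □

PROOF OF PROPOSITION 2.1. Let $q$ be increasing; the other case is symmetric. W.h.p. $g_0=Q+n^{-1/3}\ge\tilde Q_n$ on $J$. Lower the two end values of $g_0$ to those of $\tilde Q_n$, and let $g$ be the greatest convex minorant of the result. By strict convexity, w.h.p. $g=g_0$ on $U$.

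For any $\ell$, the convex function $g-\ell$ attains its minimum at an end of $J$ or at a point where $g=g_0$. Its sign changes are those of its values at the left end, this point and the right end. Passing to $\tilde Q_n-\ell$ keeps the end values and can only lower the middle one. Hence $g\in\mathcal V_n$. □

REMARK 3.1 (Measurability). Both sides of (1.1) are lower semicontinuous in the sample, in $g\in C(J)$ and in $\ell$. The triples violating (1.1) therefore form an $F_\sigma$ set. So does its projection along the $\sigma$-compact space of lines. Thus $g\in\mathcal V_n$ is a Borel condition on the sample and $g$, and the same holds for $\mathcal V_n^U$. The infimum of a Borel function over the sections of a Borel set is universally measurable and has universally measurable approximate minimizers [Bertsekas and Shreve (1978), Propositions 7.47 and 7.50]. This covers $D_n$, $D_n^U$ and the estimator in Corollary 2.1(b).
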